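# How Many Binary Classifiers Must Be Checked Together Before an Exact Answer Key Exists?

Claude

*Autonomous unpublished manuscript*

This paper proves four theorems on the reach of the consistency check in algebraic ground truth inference. That method evaluates three binary classifiers from their unlabeled votes, assuming that their errors are independent on the sample. In a larger ensemble, agreement among the trio solutions is taken as evidence that the evaluation is right (Anonymous; Corrada-Emmanuel et al., 2020). We ask for less than correctness. **If every group of $k$ classifiers passes the check perfectly, must there be even one labeling under which all the reported statistics are exactly true?**

For $n$ classifiers with a fixed common accuracy on two balanced labels, the answer can be no even when $k=n-O(1)$. For weaker classifiers, much smaller groups suffice, and their size is governed by the ensemble strength $s$ defined in (1).

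Suppose that the prevalence and accuracies stay away from 0 and 1, that $s$ is large, and that items may be repeated. Then groups of size $s\log^2 s$ force such a labeling, and it can be chosen to make every trio exactly independent. For balanced labels and label-symmetric classifiers with log-odds $o(1/\log s)$, the necessary and sufficient group size is

$$\left(\frac{2}{\pi^2}+o(1)\right)s\log^2 s.$$

For equal accuracies we also determine the transition between the two regimes. Definitions come first, followed by the theorems and their proofs. The last two sections give examples and relate the results to earlier work.

## 1. Definitions of sample statistics

### 1.1. Tests and answer keys

A *test* is a finite list of voting patterns $x\in\{\pm1\}^n$, where $+1$ is a vote for label $\alpha$ and $-1$ a vote for $\beta$. We write $P$ for the pattern frequencies and $P[f]=\sum_xP(x)f(x)$.

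A *key* assigns a label to each item. It determines the prevalences $\phi_\alpha,\phi_\beta$ and the label accuracies $\phi_{i,\alpha},\phi_{i,\beta}$. For a set $S$ of at least two classifiers, it also determines the error correlation $\Gamma_{S,\ell}$. This is the average, over items labeled $\ell$, of

$$\prod_{i\in S}\big(\mathbb 1\{i\text{ votes }\ell\}-\phi_{i,\ell}\big).$$

A group is *sample independent* if all correlations within it vanish. Equivalently, its voting frequencies on each label form a product law.

### 1.2. Evaluations and their strength

An *evaluation* lists rational values for the prevalence and the $2n$ accuracies. Throughout, these values lie in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$. The evaluation defines product laws $Q_\alpha,Q_\beta$ and their mixture $Q=\phi_\alpha Q_\alpha+\phi_\beta Q_\beta$. Put

$$t(x)=\frac12\log\frac{\phi_\alpha Q_\alpha(x)}{\phi_\beta Q_\beta(x)}=\theta_0+\sum_{i=1}^n\theta_ix_i,\qquad s=\sum_{i=1}^n\theta_i^2,\qquad \theta_*=\max_{i\ge1}|\theta_i|. \tag{1}$$

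We call $s$ the *strength*.

An evaluation is *symmetric* if $\phi_\alpha=1/2$ and $\phi_{i,\alpha}=\phi_{i,\beta}=a_i>1/2$. In that case $\theta_0=0$ and $\theta_i=\frac12\log\frac{a_i}{1-a_i}$.

### 1.3. The consistency threshold

A test is *$k$-consistent* with an evaluation if every group of at most $k$ classifiers has a key that gives it the listed statistics and makes it sample independent. The key may depend on the group. No logical check confined to $k$ classifiers can refute the evaluation on such a test. This includes checks for irrational roots or non-integer counts.

A *$d$-key* is one key that gives all $n$ classifiers the listed statistics and has $\Gamma_{S,\ell}=0$ for $2\le|S|\le d$. A 1-key therefore allows arbitrary correlations. A 3-key makes every trio sample independent.

The *threshold* $k_d$ of an evaluation is the least $k$ such that every $k$-consistent test has a $d$-key after all its items are repeated a suitable common number of times. Repetition leaves $P$ unchanged and only removes divisibility obstructions. Clearly $k_1\le k_2\le\dots\le n$.

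### 1.4. Notation

Let $V_m$ be the space of polynomials of degree at most $m$ on $\{\pm1\}^n$. Define

$$\tau=\frac2\pi\log s,\qquad N(\lambda)=\sum_{i=1}^n(1-\cos\lambda\theta_i).$$

When $0\le\lambda\theta_*\le\pi$, concavity of the sine gives

$$\frac{2}{\pi^2}\lambda^2s\le N(\lambda)\le\frac12\lambda^2s,\qquad N(r\lambda)\ge r^2N(\lambda)\quad(0\le r\le1). \tag{2}$$

Asymptotic statements refer to any sequence of evaluations with $s\to\infty$. Positive constants $c,C$ may depend on fixed parameters such as $\gamma$ and $d$, but not on $n$ or $s$. Logarithms are natural, and $\mathrm i=\sqrt{-1}$.

## 2. Theorem proofs

All four theorems use the following criterion.

**Lemma 1** *Let $k\ge d$. Then $k\ge k_d$ if and only if every probability law $P$ that agrees with $Q$ on $V_k$ satisfies*

$$P[\,|q|\,]\ge Q[q\tanh t]\quad\text{for all real }q\in V_d. \tag{3}$$

The measures $\frac12(1\pm\tanh t)Q$ are $\phi_\alpha Q_\alpha$ and $\phi_\beta Q_\beta$. If a test has a $d$-key with labels $y=\pm1$, then $Q[q\tanh t]$ is the sample average of $yq(x)$. So (3) holds for that test.

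Suppose (3) fails for some $P$ and $q$. The admissible laws form a rational polytope and the inequality is linear in $P$, so it fails at a rational vertex. Take a test with those frequencies and a sufficiently divisible size. For any group of at most $k$ classifiers, we can split the items showing each group pattern in the proportions prescribed by the evaluation. The test is therefore $k$-consistent, but no repetition of it has a $d$-key.

Conversely, a $k$-consistent test agrees with $Q$ on $V_k$. As $g$ ranges over functions into $[-1,1]$, the functionals $q\mapsto P[gq]$ on $V_d$ form a compact convex set with support function $P[|q|]$. By (3) and separation, some $g$ satisfies $P[gq]=Q[q\tanh t]$ on $V_d$. These constraints are rational, so $g$ may be taken rational.

After repetition, give label $\alpha$ to a fraction $(1+g(x))/2$ of the items with pattern $x$. The two labels then have the prescribed moments through order $d$, so this is a $d$-key. ∎

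### 2.1. Classifiers of fixed accuracy

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Fix a rational $a\in(1/2,1)$ and put $\theta=\frac12\log\frac a{1-a}$. For all sufficiently large $n$, the symmetric evaluation with every accuracy equal to $a$ has*

$$k_1\ge n-\left\lceil C_0(1+1/\theta)\,e^{\pi^2/(4\theta)}\right\rceil .$$

We first set up a construction for arbitrary symmetric evaluations. Let $R$ be the uniform law and $E$ its expectation. Then $Q=Z\cosh(t)R$, where $Z=\prod_i\operatorname{sech}\theta_i$. For an integer $M\ge1$, define

$$U(v)=\prod_{l=1}^M\left(1-\frac{2\mathrm iv}{\pi l}\right)=\sum_{j=0}^Mp_j(-\mathrm iv)^j,\qquad I(u)=-\operatorname{Re}E\big[|t|\,u\,U(t)\big].$$

All the coefficients $p_j$ are positive.

**Lemma 2** *Let $m>M$. Suppose a complex function $u$ is orthogonal to $V_m$ under $R$ and satisfies $|u|\le2$ and $I(u)>2E[|t|e^{-|t|}]$. Then $k_1>m-M$.*

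For real $v$, Euler's product gives $|U(v)|^2\le\sinh(2v)/(2v)\le\cosh^2v$. Hence

$$P=Z\left(\cosh t+\tfrac12\operatorname{Re}\big(uU(t)\big)\right)R$$

is nonnegative. It agrees with $Q$ on $V_{m-M}$, because $U(t)$ has degree at most $M$. Finally,

$$P[|t|]-Q[t\tanh t]=Z\left(E[|t|e^{-|t|}]-\tfrac12I(u)\right)<0, \tag{4}$$

so (3) fails for $q=t$. ∎

We next compute $I(e^{\mathrm i\lambda t})$ for $\lambda>0$. Let $\mathcal C$ be the real line with $[3\lambda/4,5\lambda/4]$ replaced by the upper semicircle on that interval. Closing the contour upward for $t\ge0$ and downward for $t<0$ gives

$$(j+1)!\int_{\mathcal C}\frac{e^{\mathrm ivt}\,dv}{(\lambda-v)^{j+2}}=-2\pi|t|(-\mathrm it)^je^{\mathrm i\lambda t}\,\mathbb 1\{t<0\}.$$

Take expectations and real parts, and use the symmetry $t\mapsto-t$. With $\Phi(v)=\prod_i\cos\theta_iv$, we obtain

$$I(e^{\mathrm i\lambda t})=\frac1\pi\sum_{j=0}^Mp_j(j+1)!\,J_j,\qquad J_j=\operatorname{Re}\int_{\mathcal C}\frac{\Phi(v)\,dv}{(\lambda-v)^{j+2}}. \tag{5}$$

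Suppose $\lambda\theta_*\le\pi/2$. On the semicircle, $\sin(\theta_i\operatorname{Re}v)\ge0.35\lambda\theta_i$ and $\sinh(\theta_i\operatorname{Im}v)\le0.26\lambda\theta_i$. Since $|\cos z|^2=1-\sin^2\operatorname{Re}z+\sinh^2\operatorname{Im}z$, it follows that

$$|\Phi(v)|\le e^{-\lambda^2s/40}\quad\text{on the semicircle}. \tag{6}$$

To prove Theorem 1, take $\lambda=\pi/(2\theta)$ and $u=e^{\mathrm i\lambda t}=\mathrm i^nx_1\cdots x_n$. This function is orthogonal to $V_{n-1}$. Keep $M$ fixed, and let $n\to\infty$ through one parity class.

On the real line, the measure $\sqrt{s/2\pi}\,\cos^n(\theta v)\,dv$ has bounded variation per period. It converges to point masses $(-1)^{nl}$ at the points $2\lambda l$. Together with (6), this yields

$$\sqrt{s/2\pi}\;J_j\longrightarrow\lambda^{-j-2}\sum_{l\in\mathbb Z}\frac{(-1)^{nl}}{(1-2l)^{j+2}}.$$

If $j+n$ is odd, the terms $l$ and $1-l$ cancel. If it is even, they are equal, and the sum is at least $2(1-3^{-2}-5^{-2}-\cdots)>1$. Therefore

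$$\lim\sqrt{s/2\pi}\;I(u)\ge\frac1\pi\int_0^\infty ye^{-\lambda y}\,\frac{U(\mathrm iy)+(-1)^nU(-\mathrm iy)}2\,dy.$$

The integrand is nonnegative. For $\pi/2\le y\le\pi$ we have $U(\mathrm iy)\ge M+1$, and the factor $l=1$ shows that $|U(-\mathrm iy)|\le U(\mathrm iy)/3$. So the limit is at least

$$c\,(M+1)\,\frac{e^{-\pi\lambda/2}}{1+\lambda}$$

for an absolute constant $c$.

On the other side, $t\in\theta\mathbb Z$, and each of its values has probability at most $n^{-1/2}$. Thus

$$\sqrt s\,E[|t|e^{-|t|}]\le2\theta^2\sum_{r\ge1}re^{-\theta r}\le2.$$

Lemma 2 applies with $m=n-1$ once $M\ge C_0(1+1/\theta)e^{\pi^2/(4\theta)}$ and $n$ is large. It gives $k_1\ge n-M$. ∎

### 2.2. A lower bound in terms of strength

**Theorem 2** *For symmetric evaluations with $s\to\infty$,*

$$k_1\ge(1-o(1))\,N(\lambda_0),\qquad\lambda_0=\min\left\{\tau,\frac{\pi}{2\theta_*}\right\}.$$

The function $e^{\mathrm i\lambda t}$ need no longer be a parity. We first correct it so that it is exactly orthogonal to low degrees.

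**Lemma 3** *Let $0<\eta<1/4$, $0<\lambda\theta_*<\pi/2$ and $m\le(1-\eta)N(\lambda)$. Some $u$ orthogonal to $V_m$ satisfies $|u-e^{\mathrm i\lambda t}|\le e^{-\eta^2N(\lambda)/16}$ everywhere.*

Take a complex $f\in V_m$ with $E|f|=1$. Put $b_i=\tan\lambda\theta_i$ and

$$F(z)=E\Big[f\prod_i(1+\mathrm izb_ix_i)\Big].$$

This polynomial has degree at most $m$. For real $z$ it satisfies $|F(z)|\le\prod_i(1+z^2b_i^2)^{1/2}$. Also, $E[fe^{\mathrm i\lambda t}]=F(1)\prod_i(1+b_i^2)^{-1/2}$.

Set $\delta=\eta/8$, substitute $z=(w+w^{-1})/(2\cosh\delta)$, and define

$$A_i=\sqrt{1+b_i^2\operatorname{sech}^2\delta},\qquad r_i=\frac{A_i-1}{A_i+1},\qquad g_i(w)=\frac{A_i+1}2\,(1+r_iw^{-2}).$$

Then $g_i(w)g_i(w^{-1})=1+z^2b_i^2$. The function $w^{-m}F(z)/\prod_ig_i(w)$ is analytic on $|w|\ge1$, including infinity, and has modulus at most one on the unit circle. The maximum principle at $w=e^\delta$, where $z=1$, gives

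$$|E[fe^{\mathrm i\lambda t}]|\le e^{\delta m}\prod_i\left(\frac{1+r_ie^{-2\delta}}{1+r_ie^{2\delta}}\right)^{1/2}.$$

Minus the logarithm of the $i$th factor is

$$\int_{-\delta}^\delta\frac{r_ie^{2v}\,dv}{1+r_ie^{2v}}\ge\delta e^{-2\delta}(1-A_i^{-1})\ge\delta e^{-2\delta}\operatorname{sech}^2\delta\,(1-\cos\lambda\theta_i).$$

The last step uses concavity of $x\mapsto1-(1+x)^{-1/2}$. Since $e^{-2\delta}\operatorname{sech}^2\delta\ge1-\eta/2$, we get $|E[fe^{\mathrm i\lambda t}]|\le e^{-\eta^2N(\lambda)/16}$.

By Hahn–Banach, some function with modulus at most this bound has the same inner products with $V_m$ as $e^{\mathrm i\lambda t}$. Subtracting it gives $u$. ∎

To prove Theorem 2, fix $\eta\in(0,1/4)$ and choose

$$\lambda=(1-\eta)\lambda_0,\qquad\lambda'=(1+\eta)\lambda,\qquad M=\lceil s^{1-\eta/2}\rceil,\qquad m=\lfloor(1-\eta)N(\lambda)\rfloor.$$

As $\theta_*$ is bounded, $c\le\lambda\le\log s$ and $N(\lambda)\ge cs$. Khintchine's inequality gives $E|tU(t)|\le e^{O(M\log s)}=e^{o(s)}$. So the function $u$ of Lemma 3 has $I(u)=I(e^{\mathrm i\lambda t})+o(1)$. Since $2E[|t|e^{-|t|}]<1$, it suffices to show that $I(e^{\mathrm i\lambda t})\to\infty$.

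Split the integral $J_j$ in (5) into three parts.

- On $[-\lambda,3\lambda/4]$ the integrand is nonnegative, and $\Phi\ge1/2$ on $[0,s^{-1/2}]$. This part is at least $\lambda^{-j-2}/(2\sqrt s)$.
- On the semicircle and on $[5\lambda/4,(2+\eta)\lambda]$ we have $|\Phi|\le e^{-c\lambda^2s}$. For the semicircle this is (6). For the interval it follows from $\theta_iv\le\pi(1-\eta/2)$. Because $|\lambda-v|\ge\lambda/4$ and $4^M=e^{o(s)}$, this part has modulus at most $\lambda^{-j-2}/(4\sqrt s)$ for all $j\le M$, once $s$ is large.
- Elsewhere $|\Phi|\le1$ and $|\lambda-v|\ge\lambda'$. This part has modulus at most $4\lambda(\lambda')^{-j-2}$.

Define

$$B(\lambda)=\sum_jp_j(j+1)!\,\lambda^{-j-2}=\int_0^\infty yU(\mathrm iy)e^{-\lambda y}\,dy.$$

The three estimates give

$$\pi I(e^{\mathrm i\lambda t})\ge\frac{B(\lambda)}{4\sqrt s}-4\lambda B(\lambda'). \tag{7}$$

Let $L=\lfloor s^{\eta/2}/e\rfloor$. For $\pi L/2\le y\le\pi(L+1)/2$,

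$$U(\mathrm iy)\ge\binom{M+L}{L}\ge(M/L)^L,\qquad e^{-\lambda y}\ge s^{-(1-\eta)(L+1)}.$$

Hence $B(\lambda)\ge e^L/s$. Splitting the integral for $B(\lambda')$ at $Y=\log^2s$ gives

$$B(\lambda')\le e^{-\eta\lambda Y}B(\lambda)+Y^2U(\mathrm iY)\le e^{-c\log^2s}B(\lambda)+e^{O(\log^3s)}.$$

So the right side of (7) tends to infinity. Lemma 2 and (2) now give $k_1\ge(1-\eta)^3N(\lambda_0)-o(s)$. Since $N(\lambda_0)\ge cs$ and $\eta$ is arbitrary, the theorem follows. ∎

### 2.3. When an exact key is forced

The first bound below allows unequal prevalences and different accuracies on the two labels.

**Theorem 3** *Fix $d\ge1$, and consider evaluations with all values in $[\gamma,1-\gamma]$ and $s\to\infty$.*

1. *We have $k_d\le(8/\pi^2+o(1))\,s\log^2s$.*
2. *For symmetric evaluations, $k_d\le(2/\pi^2+o(1))\,s\log^2s$.*
3. *For symmetric evaluations with $\tau\theta_*\le\pi/2$, we have $k_d\le(1+o(1))N(\tau)$.*

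The proof compares two quantities. One is the error in the moments made by labeling items with the model's posterior probabilities. The other is the room for correcting that error among items with $t=O(1)$. Both are exponentially small in $s$, and we show that the room is larger.

**Step 1: a reference law.** For $\mu\in[-1,1]$, let $R_\mu$ be the product law proportional to $\sqrt{Q_\alpha Q_\beta}\,e^{\mu t}$. Its coordinate probabilities lie in $[\gamma,1-\gamma]$.

The derivative of $R_\mu[t]$ in $\mu$ is the variance of $t$, which is at most $s$. Pinsker's inequality, applied to each coordinate, gives $R_1[t]\ge cs$ and $R_{-1}[t]\le-cs$ for large $s$. So $R_\mu[t]=0$ for some $|\mu|\le1-c$. Fix this $\mu$, and write $R$, $E$ and $\|\cdot\|$ for the law, its expectation and its $L^2$ norm. In the symmetric case, $\mu=0$ and $R$ is uniform.

Hoeffding's bound $Ee^{at}\le e^{a^2s/2}$ gives, for $p\ge1$,

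$$Q=Ze^{-\mu t}\cosh(t)R,\qquad e^{-2s}\le Z\le1,\qquad\|Q/R\|_p\le e^{2ps}. \tag{8}$$

Let $\chi_i$ be $x_i$ standardized under $R$. Then $t=\sum_iw_i\chi_i$ with bounded $w_i$ and $\chi_i$, and $\sigma^2=\sum_iw_i^2\asymp s$. Let $\Pi_l$ be the orthogonal projection onto the span of the products of $l$ distinct $\chi_i$.

We use the hypercontractive inequality (O'Donnell, 2014, Chapter 10): for $f\in V_l$ and $p\ge2$,

$$\|f\|_p\le\big(\sqrt{p-1}\,\gamma^{1/p-1/2}\big)^l\|f\|.$$

For fixed $D$, any $l\ge1$, $f\in V_D$ and $g\in V_l$, it implies

$$\|fg\|\le Cl^{D/2}\|f\|\|g\|,\qquad Q[|g|^2]\le e^{C\sqrt{s(l+s)}}\|g\|^2. \tag{9}$$

For the first bound, use Hölder's inequality with exponents $2+2l$ and $2+2/l$. For the second, use $Q[|g|^2]\le\|Q/R\|_{1+1/\rho}\|g\|_{2+2\rho}^2$ with $\rho=\sqrt{s/(l+s)}$.

Fix $\eta\in(0,1/4)$. Put $b=2$ for part 1 and $b=1+\eta$ for parts 2 and 3. In each case $b\ge1+|\mu|+c$. Set $\lambda=(b+\eta)\tau$.

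Let $\bar N=\lambda^2s/2$ for parts 1 and 2, and let $\bar N=N(\lambda)$ for part 3, where $\lambda\theta_*\le\pi$. In all cases,

$$\bar N\asymp s\log^2s,\qquad\sum_i\sin^2\xi\theta_i\le\bar N/2\quad(|\xi|\le\lambda/2).$$

Put $m=\lceil(1+\eta)\bar N/2\rceil$, and let $P$ be any probability law agreeing with $Q$ on $V_{2m+2}$. We will prove (3) for large $s$, uniformly in $P$. Lemma 1 then gives $k_d\le2m+2$, and all three parts follow from (2) by letting $\eta\to0$.

Call a quantity *negligible* if it is eventually below $e^{-Ls}$ for every fixed $L$. It remains negligible after multiplication by $e^{O(s)}$, and by (8) it is $o(Z/\sigma)$.

**Step 2: low frequencies agree.** *For fixed $D$, the quantity $(P-Q)[fe^{\mathrm i\xi t}]$ is negligible, uniformly over $f\in V_D$ with $\|f\|\le1$ and $|\xi|\le\lambda$.*

First let $|\xi|\le\lambda/2$. Each factor $e^{\mathrm i\xi\theta_ix_i}$ has norm one and variance at most $\sin^2\xi\theta_i$. Therefore $\|\Pi_le^{\mathrm i\xi t}\|^2=\Pr(X=l)$, where $X$ is a sum of independent Bernoulli variables with mean at most $\bar N/2$. By Chernoff's bound, this is at most $e^{-cl}$ for $l\ge m-D$.

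Put $g_\xi=fe^{\mathrm i\xi t}$. Summing the first bound in (9) over these levels gives $\|\Pi_{\ge m}g_\xi\|\le e^{-c\bar N}$.

Let $v_\xi=\Pi_{\le m}g_\xi$. Multiplication by $t$ changes the level by at most one, so

$$r_\xi:=\partial_\xi v_\xi-\mathrm itv_\xi=\mathrm i\,\Pi_m(t\,\Pi_{m+1}g_\xi)-\mathrm i\,\Pi_{m+1}(t\,\Pi_mg_\xi).$$

Thus $r_\xi\in V_{m+1}$ and $\|r_\xi\|\le e^{-c\bar N}$. Since $\sqrt{s(m+s)}=o(\bar N)$, the second bound in (9) gives

$$P[|r_\xi|^2]=Q[|r_\xi|^2]\le e^{-c\bar N}.$$

Now integrate $\partial_\xi(e^{-\mathrm i\xi t}v_\xi)=e^{-\mathrm i\xi t}r_\xi$, starting from $v_0=f$. This shows that $v_\xi-g_\xi$ is negligible in both $L^2(P)$ and $L^2(Q)$.

Apply this once to $f$ and once to the constant 1, and multiply the two approximations. Since $P[|f|^2]=Q[|f|^2]\le e^{O(s)}$, the product approximates $fe^{2\mathrm i\xi t}$ with negligible error in both $L^1$ norms. The product lies in $V_{2m}$, where $P$ and $Q$ agree. This proves the claim.

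**Step 3: a smoothing kernel.** *Let $T=s\sqrt{\log s}$. There is an even probability density $\kappa$, with Fourier transform supported in $[-\lambda,\lambda]$, such that*

$$\varepsilon:=\int_{|v|\le T}(e^{b|v|}-1)\kappa(v)\,dv\to0,\qquad\int_{|v|>T}\kappa(v)\,dv\ \text{ is negligible}. \tag{10}$$

Write $\operatorname{sinc}v=\sin(v)/v$. Set $c_0=(b+\eta/2)/\pi$ and $M'=\lceil s\log s\rceil$, and define

$$K(v)=\prod_{l=1}^{M'}\operatorname{sinc}^2(c_0v/l).$$

The Poisson integral of $\log|\operatorname{sinc}v|$ at the point $\mathrm iy$ is $\log\frac{1-e^{-2y}}{2y}=-y+O(y^2)$. Dividing by $y$ and letting $y\to0$ gives $\int_0^\infty v^{-2}\log\operatorname{sinc}^2v\,dv=-\pi$. Since $\pi c_0>b$, monotone convergence gives a fixed $L\ge1$ with

$$\int_0^L\max\{-L,\log\operatorname{sinc}^2(c_0/y)\}\,dy<-b.$$

Riemann sums with mesh $1/|v|$ now show that $K(v)\le Ce^{-b|v|}$ for $|v|\le M'/L$. For larger $|v|$, each factor with $l\le c_0M'/(2L)$ is at most $(l/(c_0v))^2\le1/4$. In that range $K(v)\le Cv^{-2}e^{-cM'}$.

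Take $\kappa$ proportional to $K(v)\operatorname{sinc}^4(\omega v)$, where $\omega=\sqrt{\log s}$. The normalizing integral is at least $c/\omega$, because $K\ge c$ on $[-1,1]$. The tail claim in (10) follows, and

$$\varepsilon\le C\omega\int|v|\operatorname{sinc}^4(\omega v)\,dv=O(1/\omega).$$

The frequencies of $\kappa$ are bounded by $2c_0\sum_{l\le M'}l^{-1}+4\omega=(b+\eta/2+o(1))\tau$, which is eventually below $\lambda$.

**Step 4: polynomials near the decision boundary.** Regard functions as multilinear polynomials in $\chi$. Write $\partial_e=\sum_ie_i\,\partial/\partial\chi_i$ for a vector $e$. By Cauchy–Schwarz, this operator has norm at most $\sqrt D\,|e|$ on $V_D$. Call $h$ *harmonic* if $\partial_wh=0$.

Every real $q\in V_d$ can be written as

$$q=\sum_{j=0}^dt^jh_j,\qquad h_j\in V_{d-j}\text{ real and harmonic}. \tag{11}$$

Indeed, the adjoint of $\partial_w$, from level $d-1$ to level $d$, is $g\mapsto\Pi_d(tg)$. Hence $\Pi_dq=h+\Pi_d(tg)$ with $h$ harmonic. Induction applies to $g$ and to $q-h-tg$, which both lie in $V_{d-1}$.

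Call $\psi$ *narrow-band* if its Fourier transform is smooth and supported in $[-\xi_0,\xi_0]$, where $\xi_0$ is a small constant depending only on $\gamma$. Fix a narrow-band $\psi_0\ge0$ that is at least 1 on $[-1,1]$.

We claim the following for fixed $D$, fixed $c>0$ and fixed narrow-band $\psi$. For all real $f\in V_D$ and all real harmonic $h,h'\in V_D$,

$$E\big[|f|e^{-c|t|}\big]\le C\|f\|/\sigma, \tag{12}$$

$$\sigma E[hh'\psi(t)]=\frac{\int\psi}{\sqrt{2\pi}}\,E[hh']+o(\|h\|\|h'\|). \tag{13}$$

For $|\xi|\le\xi_0$, the number $\Phi_i=Ee^{\mathrm i\xi w_i\chi_i}$ satisfies $1/2\le|\Phi_i|\le e^{-\xi^2w_i^2/4}$. Under the complex weight $e^{\mathrm i\xi w_i\chi_i}/\Phi_i$, the mean and second central moment of $\chi_i$ are

$$z_i=\mathrm i\xi w_i+O(\xi^2w_i^2),\qquad\nu_i=1+O(|\xi w_i|).$$

Multilinearity gives $E[fe^{\mathrm i\xi t}]=f(z)\prod_i\Phi_i$. Since $|f(z)|\le\|f\|(1+|z|^2)^{D/2}$,

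$$|E[fe^{\mathrm i\xi t}]|\le C\|f\|(1+\sigma|\xi|)^De^{-\sigma^2\xi^2/4}. \tag{14}$$

For $\|f\|=1$, apply (14) to $1+f^2$. Fourier inversion gives $E[(1+f^2)\psi_0(t-y)]\le C/\sigma$ for every real $y$. Summing over integers $y$ with weights $e^{-c|y|}$ proves (12).

For (13), take $\xi=y/\sigma$ with $y$ fixed, and put $e=z-\mathrm i\xi w$. Then $|e|=O(1/\sigma)$. Harmonicity gives

$$h(\cdot+z)=h(\cdot+e)=\exp(\partial_e)h.$$

So the coefficient vector $(h_S)$ of this shifted polynomial differs from that of $h$ by $o(\|h\|)$ in $\ell^2$. The same holds for $h'$. Expanding both polynomials around $z$,

$$E[hh'e^{\mathrm i\xi t}]=\Big(\prod_i\Phi_i\Big)\sum_{|S|\le D}h_Sh'_S\prod_{i\in S}\nu_i=e^{-y^2/2}E[hh']+o(\|h\|\|h'\|).$$

Fourier inversion, with (14) as the dominating bound, proves (13).

**Step 5: transfer from $Q$ to $P$.** *Fix $D$ and $j$. Uniformly over real $f\in V_D$ with $\|f\|\le1$,*

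$$(P-Q)[f\,t^jG(t)]=o(Z/\sigma)\quad\text{for }G=\tanh\text{ and }G=\operatorname{sech}^2. \tag{15}$$

By polarization, we may replace $ft^j$ by the nonnegative polynomials $F=(f\pm t^j)^2$. Their norms are polynomial in $s$, and $P[F]=Q[F]\le e^{O(s)}$.

Let $W(v)=e^{-b|v|}$, and allow $G=W$ as a third choice. In all three cases $|G'|\le CW$ almost everywhere, because $b\le2$. Hence $|G(t-v)-G(t)|\le CW(t)(e^{b|v|}-1)$. By (10), at every point,

$$|G*\kappa-G|\le C\varepsilon W+\text{negligible}.$$

Next, $(P-Q)[F\,(G*\kappa)(t)]$ is negligible. For $G=W$ and $G=\operatorname{sech}^2$, this follows from Step 2, because $G*\kappa$ has a bounded Fourier transform supported in $[-\lambda,\lambda]$. For $G=\tanh$, use

$$(\tanh*\kappa)(t)=t\int_0^1(\operatorname{sech}^2*\kappa)(vt)\,dv$$

and apply Step 2 to $tF$. We conclude that

$$|(P-Q)[FG(t)]|\le C\varepsilon\,(P+Q)[FW(t)]+\text{negligible}. \tag{16}$$

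Since $b\ge1+|\mu|+c$, (8) and (12) give $Q[FW(t)]=O(Z/\sigma)$. Taking $G=W$ in (16) gives the same bound for $P[FW(t)]$. The other two choices of $G$ now give (15).

**Step 6: the room exceeds the error.** Write a nonzero $q\in V_d$ as in (11), and scale it so that $\sum_j\|h_j\|^2=1$. By hypercontractivity, each of $q,q^2,q^4$ is a sum of boundedly many terms $ft^j$, with bounded degrees and $\|f\|=O(1)$. So (15) applies to all three.

Let $\psi_1(v)=\psi_0(v)(1-v^2/L_1^2)$. For a large fixed $L_1$, the matrix $\big(\int v^{j+l}\psi_1(v)\,dv\big)_{0\le j,l\le d}$ is positive definite. Also $e^{-2|v|}\ge c\psi_1(v)$ everywhere. Each $v^{j+l}\psi_1(v)$ is narrow-band, so (8) and (13) give

$$Q[q^2\operatorname{sech}^2t]\ge Z\,E[q^2e^{-2|t|}]\ge cZ\,E[q^2\psi_1(t)]\ge cZ/\sigma.$$

By (8) and (12), $Q[q^4\operatorname{sech}^2t]\le CZ/\sigma$. By (15), both bounds also hold under $P$. Hölder's inequality then yields

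$$P[|q|\operatorname{sech}^2t]\ge\frac{P[q^2\operatorname{sech}^2t]^{3/2}}{P[q^4\operatorname{sech}^2t]^{1/2}}\ge cZ/\sigma.$$

Finally, $1-|\tanh t|\ge\frac12\operatorname{sech}^2t$. Therefore

$$P[|q|]\ge P[q\tanh t]+\tfrac12P[|q|\operatorname{sech}^2t]\ge Q[q\tanh t]+(c-o(1))Z/\sigma.$$

This proves (3), and with it the theorem. ∎

### 2.4. The sharp threshold

**Theorem 4** *Fix $d\ge1$, and consider symmetric evaluations with accuracies at most $1-\gamma$ and $s\to\infty$.*

1. *If $\theta_*\log s\le\pi^2/4$, then*
$$k_d=(1+o(1))\sum_{i=1}^n\left(1-\cos\frac{2\theta_i\log s}{\pi}\right).$$
*In particular, if $\theta_*\log s\to0$, then $k_d=(2/\pi^2+o(1))\,s\log^2s$.*

2. *If all $\theta_i$ equal $\theta$, which may depend on $n$, then*
$$k_d=(1+o(1))\,n\left(1-\cos\min\left\{\frac{2\theta\log s}{\pi},\frac\pi2\right\}\right).$$

The hypothesis of part 1 is $\tau\theta_*\le\pi/2$. Theorem 2 and the third part of Theorem 3 then give

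$$(1-o(1))N(\tau)\le k_1\le k_d\le(1+o(1))N(\tau).$$

The special case follows from $1-\cos v\sim v^2/2$. This also proves part 2 when $\tau\theta\le\pi/2$. Otherwise $N(\lambda_0)=n$, and Theorem 2 matches the trivial bound $k_d\le n$. ∎

The leading term does not depend on $d$. In these cases, forcing a key that makes every trio independent takes asymptotically the same group size as forcing one that only reproduces the accuracies.

## 3. Exemplar results

### 3.1. A test with four classifiers

A small case illustrates the definitions. Take $\phi_\alpha=1/3$ and all accuracies equal to $3/4$. Start from a sample independent test of 768 items, and add $32x_1x_2x_3x_4$ to the count of each pattern.

| $\beta$ votes | patterns | $\alpha$ label | $\beta$ label | original count | altered count |
|---|---|---|---|---|---|
| 0 | 1 | 81 | 2 | 83 | 115 |
| 1 | 4 | 27 | 6 | 33 | 1 |
| 2 | 6 | 9 | 18 | 27 | 59 |
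| 3 | 4 | 3 | 54 | 57 | 25 |
| 4 | 1 | 1 | 162 | 163 | 195 |

*Table 1.* Counts per voting pattern before and after a change that no trio can see.

The altered test is 3-consistent, and its evaluation requires $3\cdot768=2304$ correct votes. A majority key maximizes the number of correct votes, and it achieves only $4\cdot310+3\cdot104+2\cdot354=2260$. So the test has no 1-key.

### 3.2. Large ensembles of equal accuracy

Table 2 specializes Theorems 1 and 4. The threshold reaches almost the whole ensemble when the accuracy exceeds chance by $\pi^2/(8\log n)$.

| accuracy $a$ | threshold $k_d$ |
|---|---|
| $a-\frac12\sim n^{-r}$, with $0<r<\frac12$ | $\sim\frac8{\pi^2}(1-2r)^2\,n^{1-2r}\log^2n$ |
| $a-\frac12\sim c/\log n$, with $0<c<\pi^2/8$ | $\sim n\,(1-\cos(4c/\pi))$ |
| $a-\frac12\sim c/\log n$, with $c\ge\pi^2/8$ | $n-o(n)$ |
| fixed $a\in(\frac12,1)$ | $n-O(1)$ |

*Table 2.* Thresholds for symmetric evaluations with a common accuracy and fixed $d$.

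These results concern exact statistics. In the lower-bound constructions the shortfall (4) is exponentially small in $s$, and the tests may be very long. We have not determined the sharp constant for asymmetric evaluations, nor the best additive constant in Theorem 1.

## 4. Comparison to previous work

### 4.1. Corrada-Emmanuel and coauthors

The supplement that prompted this work (Anonymous) studies the agreement of trio estimates experimentally and asks whether spoofed counts can be recognized. Corrada-Emmanuel et al. (2020) conjecture that four consistent trios force the pair and trio correlations to vanish.

A key can be changed without changing any vote, so the most that votes can establish is that some suitable key exists. The threshold $k_3$ measures that version of the conjecture. Theorem 1 shows that no fixed group size suffices for all ensembles. Theorem 3 proves a replacement, and Theorem 4 shows that its dependence on $s$ has the optimal order.

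Corrada-Emmanuel, Parker and Bharadwaj (2024) refute evaluations using logical constraints on small groups of classifiers. Our $k$-consistent tests satisfy every valid constraint involving at most $k$ classifiers. A complete system of such constraints must therefore sometimes involve all but a constant number of the classifiers.

### 4.2. Dawid and Skene; Jaffe, Nadler and Kluger

Dawid and Skene (1979) and Jaffe et al. (2015) estimate accuracies from unlabeled votes under conditional independence. Once that model is assumed, moments of order three suffice for binary classifiers. We do not assume that the votes have such a decomposition. Certifying that any labeling fits the estimates can require moments of far higher order.

### 4.3. Benjamini, Gurel-Gurevich and Peled; Diakonikolas et al.; Bun and Steinke

The closest mathematical work concerns bounded independence. Benjamini et al. (2012) use duality and parity constructions to study what $k$-wise marginals determine. Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2009) show that $O(\epsilon^{-2}\log^2(1/\epsilon))$-wise independence determines halfspace probabilities to additive error $\epsilon$. The room in (3) is exponentially small in $s$, so a bound of that form would call for exponentially large $k$.

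Bun and Steinke (2014) show that Chernoff-type tail bounds at probability $\epsilon$ need independence of order $\log(1/\epsilon)$. That would suggest a threshold of order $s$. The extra factor $\log^2s$ reflects the logarithmic divergence of $\int\log(\cosh v)/(1+v^2)\,dv$. This integral belongs to Bernstein's weighted approximation problem, which they also connect to learning.

### 4.4. Sources of the analytic tools

Smoothing by a band-limited kernel, in order to use matched moments, follows Diakonikolas, Kane and Nelson (2009). Products of sinc functions as rapidly decaying kernels are classical (Ingham, 1934). The maximum principle argument in Lemma 3 is a weighted polynomial estimate of the kind developed by Mhaskar and Saff (1985). Decomposition (11) is a weighted form of the harmonic expansion on slices used by Filmus and Mossel (2019).

## References

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript.

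Benjamini, I., Gurel-Gurevich, O., and Peled, R. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

Bun, M. and Steinke, T. Weighted polynomial approximations: Limits for learning and pseudorandomness. arXiv:1412.2457, 2014.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

Corrada-Emmanuel, A., Parker, I., and Bharadwaj, R. A logical alarm for misaligned binary classifiers. arXiv:2409.11052, 2024.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. Bounded independence fools halfspaces. arXiv:0902.3757, 2009.

Diakonikolas, I., Kane, D. M., and Nelson, J. Bounded independence fools degree-2 threshold functions. arXiv:0911.3389, 2009.

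Filmus, Y. and Mossel, E. Harmonicity and invariance on slices of the Boolean cube. *Probability Theory and Related Fields*, 175, 2019.

Ingham, A. E. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32, 1934.

Jaffe, A., Nadler, B., and Kluger, Y. Estimating the accuracies of multiple classifiers without labeled data. In *Proceedings of AISTATS*, 2015.

Mhaskar, H. N. and Saff, E. B. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1:71–91, 1985.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
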